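\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence of Inertial Forward-Backward Splitting with Arbitrary Momentum: Dimension Three is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial Forward-Backward Splitting (I-FBS) minimizes the sum of a smooth convex function and a convex function with a simple proximal operator. Its convergence theory for general convex problems restricts how fast the momentum parameters $\alpha_k\in[0,1]$ may approach $1$. We determine when such a restriction is needed. In dimension at most three it never is: the objective converges to its infimum for every momentum sequence in $[0,1]$, including adaptive sequences and $\alpha_k\equiv1$, even if the iterates are unbounded and no minimizer exists. In dimension four this fails for every sequence with $\sum_k(1-\alpha_k)<\infty$, even for smooth problems which have a minimizer. For non-decreasing momentum we obtain a complete classification: I-FBS minimizes every problem on a Hilbert space $\HH$ if and only if $\sum_k(1-\alpha_k)=\infty$ or $\dim\HH\le3$. We also show that arbitrary momentum is safe in every finite dimension for the usual regression and classification models. For $\ell_1$-regularized problems, the $O(1/k)$ rate and the bound on the manifold identification period hold uniformly over all momentum sequences.
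\end{abstract}

\section{Introduction}

The subject of this paper is the composite problem
\begin{equation}\label{prob}
\underset{x\in\HH}{\text{minimize}}\ F(x)=f(x)+g(x),
\end{equation}
in which $\HH$ is a real Hilbert space, $f$ is convex with an $L$-Lipschitz gradient, and $g$ is closed, proper and convex. A central example is sparse optimization, where $\rho>0$:
\[
(\text{Problem SO})\quad \underset{x\in\R^n}{\text{minimize}}\ F(x)=f(x)+\rho\|x\|_1 .
\]

\subsection{Background}
Many first-order methods for Problem (\ref{prob}) belong to the family
\[
\text{(I-FBS)}:\ \forall k\ge1,\quad
\left|\begin{array}{l}
y^{k+1}=x^k+\alpha_k(x^k-x^{k-1})\\
x^{k+1}=\prox_{\lambda g}\big(y^{k+1}-\lambda\nabla f(y^{k+1})\big)
\end{array}\right.
\]
with step-size $\lambda\in(0,1/L]$ and momentum parameters $\alpha_k\in[0,1]$. The choice $\alpha_k=0$ is forward-backward splitting. The choice $\alpha_k\approx1-3/k$ gives Nesterov's method \cite{Nes} and FISTA \cite{BT}. In practice the momentum is often selected on-line \cite{OC}, and some variants hold it at $1$ between restarts \cite{LLS}.

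Johnstone and Moulin \cite{JM15,JM17} sought broad conditions on $\{\alpha_k\}$ under which I-FBS converges. They used an energy, the objective plus a kinetic term, which is non-increasing for all $\alpha_k\in[0,1]$. To deduce convergence they assumed $\limsup\alpha_k<1$. Later work allows $\alpha_k\to1$ at prescribed rates (see Section \ref{sec:known}).

Such conditions look unavoidable. I-FBS discretizes the motion of a particle in the potential $F$ with friction $1-\alpha_k$, and a frictionless particle can oscillate forever, even on a line. However, the discretization dissipates some energy by itself. This raises the question of whether any condition on the momentum is needed and, if so, which one.

\subsection{Contributions of this Paper}
Call $\{\alpha_k\}$ \emph{minimizing in $\HH$} if $F(x^k)\to\inf F$ for every instance of Problem (\ref{prob}) on $\HH$ with $\inf F>-\infty$, every $\lambda\in(0,1/L]$ and all $x^0,x^1$.

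\begin{theorem}\label{thm:main}
Let $\alpha_k\in[0,1]$ for all $k$.
\begin{enumerate}[(i)]
\item If $\dim\HH\le3$, then $\{\alpha_k\}$ is minimizing in $\HH$.
\item If $\dim\HH\ge4$ and $\sum_k(1-\alpha_k)<\infty$, then $\{\alpha_k\}$ is not minimizing in $\HH$.
\item If $\{\alpha_k\}$ is non-decreasing and $\sum_k(1-\alpha_k)=\infty$, then it is minimizing in every $\HH$.
\end{enumerate}
\end{theorem}

The three statements follow from Theorems \ref{thm:low}, \ref{thm:four} and \ref{thm:mono} respectively. They concern objective values because the iterates cannot converge in this generality: take $F=0$, $\alpha_k\equiv1$ and $x^0\neq x^1$.

The threshold has a simple heuristic explanation. The discretization drains an oscillation of width $w$ at a rate of at least about $w^{-2}$. To survive, the oscillation must widen faster than $\sqrt k$, while the iterates escape along a recession direction of $F$. But a particle loses energy when it bounces between receding walls, so the sublevel set can only widen in directions in which the particle is not currently oscillating. By convexity it widens at most linearly in each of them. In $\R^n$ this limits the volume of its cross-section to about $k^{n-2}$, and the typical width to $k^{(n-2)/(n-1)}$. The exponent exceeds $1/2$ exactly when $n\ge4$. The case $n=3$ is critical, and most of our work goes into it.

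We also prove that arbitrary momentum is safe in every finite dimension for a class which includes least squares, logistic and hinge losses, norm penalties and polyhedral constraints (Corollary \ref{cor:models}). For Problem SO, the bounds of \cite{JM15} on the manifold identification period diverge as $\sup\alpha_k\to1$. We give one which does not depend on the momentum (Corollary \ref{cor:so}).

Sections \ref{sec:prelim} and \ref{sec:ifbs} fix notation and review known results. Section \ref{sec:global} contains the results which hold in any Hilbert space. Section \ref{sec:low} treats dimension at most three, and Section \ref{sec:four} gives the counterexamples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}
We write $F^*\triangleq\inf F$, $X^*$ for the possibly empty set of minimizers, and $[a]_+\triangleq\max(a,0)$.

\vspace{0.2cm}
{\bf Assumption 1.} $f:\HH\to\R$ is convex with an $L$-Lipschitz gradient, $g$ is closed, proper and convex, $F^*>-\infty$, $0<\lambda\le1/L$, and $\alpha_k\in[0,1]$ for all $k$.
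\vspace{0.2cm}

\subsection{Proximal Operators and Smoothness}
The following facts are standard \cite{BC}. We have $x=\prox_g(y)$ if and only if $y-x\in\partial g(x)$. The Moreau envelope $\hat g(y)\triangleq\min_x\{g(x)+\frac12\|x-y\|^2\}$ is convex, has the $1$-Lipschitz gradient $y-\prox_g(y)$, and has the same infimum and minimizers as $g$. If $s\in\partial g(x)$, then $\hat g(x)\ge g(x)-\frac12\|s\|^2$.

If $f$ is convex with a $1$-Lipschitz gradient, then so is $\frac12\|\cdot\|^2-f$, and
\begin{equation}\label{eq:coco}
D(x,y)\triangleq f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\tfrac12\|\nabla f(x)-\nabla f(y)\|^2 .
\end{equation}

\subsection{Recession Cones and Planar Norms}
In $\R^n$ all non-empty sublevel sets of $F$ have the same recession cone $\mathcal C$. It consists of the directions along which $F$ is non-increasing. A non-empty closed convex set is bounded exactly when its recession cone is $\{0\}$ \cite[Section 8]{Roc}.

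For a norm $N$ on a Euclidean plane, let $N^*$ be the dual norm and $B\triangleq\{b:N^*(b)\le1\}$, with area $|B|$. Thus $N$ is the support function of $B$. For $b\ne0$,
\begin{equation}\label{eq:dist}
\min\{N(p-\ell):\ell\perp b\}=|\ip pb|/N^*(b).
\end{equation}

\begin{lemma}\label{lem:area}
If $N'\le\mu N$ and $N'(\ell)\le\nu N(\ell)$ for some $\ell\neq0$, then the corresponding sets satisfy $|B'|\le2\mu\nu|B|$.
\end{lemma}
\begin{proof}
Let $\|\ell\|=1$, and let $l,l'$ be the lengths of the chords of $B,B'$ through $0$ orthogonal to $\ell$. These are the longest chords in that direction, and $l'\le\mu l$. Hence $|B'|\le2l'N'(\ell)\le 2\mu\nu\, lN(\ell)\le2\mu\nu|B|$.
\end{proof}

\section{I-FBS}\label{sec:ifbs}
Replacing $F$ by $\lambda(F-F^*)$, we assume in all proofs that $\lambda=1$, $L\le1$ and $F^*=0$. We also assume $F(x^1)<\infty$, which holds after one iteration. Define
\begin{gather*}
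\Delta_k\triangleq x^k-x^{k-1},\qquad G_k\triangleq y^{k+1}-x^{k+1},\qquad F_k\triangleq F(x^k),\\
E_k\triangleq F_k-F^*+\tfrac1{2\lambda}\|\Delta_k\|^2,\qquad Q_k\triangleq\|G_k\|^2+(1-\alpha_k^2)\|\Delta_k\|^2 .
\end{gather*}
Then $\Delta_{k+1}=\alpha_k\Delta_k-G_k$, and therefore
\begin{equation}\label{eq:kin}
2\ip{G_k}{\Delta_{k+1}}=\|\Delta_k\|^2-\|\Delta_{k+1}\|^2-Q_k,\qquad \|\Delta_k-\Delta_{k+1}\|^2\le2Q_k .
\end{equation}

\subsection{Known Convergence Results}\label{sec:known}
For momentum bounded away from $1$, weak convergence of the iterates was proved under various conditions in \cite{Alv,LP,JM17,LFP}. For FISTA-like sequences the objective converges at the rate $O(1/k^2)$ \cite{BT}. Convergence of the iterates was shown by Chambolle and Dossal \cite{CD} for a modified sequence, and recently for the original one \cite{JR,BFN}.

Attouch and Cabot \cite{AC} treated general sequences under growth conditions on $1+\sum_{i\ge k}\alpha_k\cdots\alpha_i$, which in particular must be finite. For $\alpha_k\approx1-r/k$ with $0<r<3$, objective rates with exponent $2r/3$ were obtained in \cite{ACR,AAD}. In continuous time, Cabot, Engler and Gadat \cite{CEG} showed that a non-increasing, non-integrable friction drives the objective to its minimum along bounded trajectories. Theorem \ref{thm:main}(iii) is a discrete counterpart without boundedness, and its short proof is of the same type as theirs.

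More is known under strong convexity. Barr\'e, Taylor and d'Aspremont \cite{BTA} showed that any momentum in $[0,1]$ retains the linear rate of gradient descent. Li and Wang \cite{LW} gave explicit rates for every constant momentum in $(0,1)$. None of these results covers general convex problems with unrestricted momentum, and we know of no earlier one in which the dimension plays a role.

\section{A Global Analysis of I-FBS with Arbitrary Momentum}\label{sec:global}
The first lemma measures the dissipation which remains when $\alpha_k=1$. Inequality (\ref{eq:basic}) is Lemma 2.3 of \cite{BT}. The point of (\ref{eq:Q}) is that it holds even for $\lambda=1/L$.

\begin{lemma}\label{lem:energy}
Suppose that Assumption 1 holds, with the above normalization. There are $s_{k+1}\in\partial F(x^{k+1})$ such that, for all $x\in\HH$ and $k,m\ge1$,
\begin{gather}
F(x)\ge F_{k+1}+\ip{G_k}{x-x^{k+1}}-\tfrac12\|G_k\|^2,\label{eq:basic}\\
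E_{k+1}\le E_k-\tfrac12\|s_{k+1}\|^2,\label{eq:E}\\
\textstyle\sum_{k>m}Q_k\le44E_m.\label{eq:Q}
\end{gather}
\end{lemma}
\begin{proof}
Let $\zeta_{k+1}\triangleq G_k-\nabla f(y^{k+1})\in\partial g(x^{k+1})$ and $s_{k+1}\triangleq\zeta_{k+1}+\nabla f(x^{k+1})$. Applying (\ref{eq:coco}) to $\frac12\|\cdot\|^2-f$ gives $D(x^{k+1},y^{k+1})\le\frac12\|G_k\|^2-\frac12\|s_{k+1}\|^2$. The subgradient inequality for $g$ gives
\[
F(x)\ge F_{k+1}+\ip{G_k}{x-x^{k+1}}-D(x^{k+1},y^{k+1})+D(x,y^{k+1}).
\]
This proves (\ref{eq:basic}). Taking $x=x^k$, using (\ref{eq:kin}) and writing $D_k\triangleq D(x^k,y^{k+1})$, we obtain (\ref{eq:E}) in the stronger form
\begin{equation}\label{eq:E2}
E_k-E_{k+1}\ge\tfrac12\|s_{k+1}\|^2+D_k .
\end{equation}

For $k\ge2$ let $d_k\triangleq\nabla f(y^{k+1})+\zeta_k$. Then $\|d_k\|^2\le2\|s_k\|^2+4D_k$ by (\ref{eq:coco}). Convexity of $f$ and $g$ gives $F_{k-1}\ge F_k-D_k-\ip{d_k}{\Delta_k}$. Monotonicity of $\partial g$ gives $\ip{G_k-d_k}{\Delta_{k+1}}\ge0$. Hence
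\[
\ip{G_k}{\Delta_{k+1}}\ge\ip{d_k}{\Delta_k}-\ip{d_k}{\Delta_k-\Delta_{k+1}}\ge F_k-F_{k-1}-D_k-2\|d_k\|^2-\tfrac14Q_k .
\]
With $E'_k\triangleq F_{k-1}+\frac12\|\Delta_k\|^2\le2E_{k-1}$ and (\ref{eq:kin}), this becomes
\[
\tfrac14Q_k\le E'_k-E'_{k+1}+9D_k+4\|s_k\|^2 .
\]
Summing over $k>m$ and using (\ref{eq:E2}) proves (\ref{eq:Q}).
\end{proof}

\begin{theorem}\label{thm:bdd}
Suppose that Assumption 1 holds. If $\{x^k\}$ is bounded, then $F(x^k)\to F^*$. If $x^*\in X^*$ and $\|x^k-x^*\|\le R$ for all $k\ge1$, then
\[
F(x^k)-F^*\le E_k\le\frac2k\max\{E_1,256R^2/\lambda\}.
\]
\end{theorem}
\begin{proof}
For every $x$ we have $F_k\le F(x)+\|s_k\|\|x^k-x\|$, and $s_k\to0$. This proves the first statement. It also gives $\sum_{k=m+1}^{2m}F_k\le R\sqrt{2mE_m}$. Summation by parts, (\ref{eq:kin}) and (\ref{eq:Q}) give
\begin{align*}
\sum_{k=m+1}^{2m}\|\Delta_k\|^2&=\sum_{k=m+1}^{2m-1}\ip{\Delta_k-\Delta_{k+1}}{x^k-x^*}+\ip{\Delta_{2m}}{x^{2m}-x^*}-\ip{\Delta_{m+1}}{x^m-x^*}\\
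&\le R\sqrt{88mE_m}+2R\sqrt{2E_m}.
\end{align*}
Therefore $2mE_{2m}\le16R\sqrt{mE_m}$. By induction $mE_m\le\max\{E_1,256R^2\}$ when $m$ is a power of $2$. The result follows because $E_k$ is non-increasing.
\end{proof}

All iterates $x^k$, $k\ge1$, lie in $\{F\le F^*+E_1\}$. When this set is bounded, its diameter is a choice of $R$ which works for every momentum sequence.

\begin{corollary}\label{cor:so}
For Problem SO suppose that Assumption 1 holds and $f$ is bounded below. Let $R$ be the diameter of $\{F\le F^*+E_1\}$, let $x^*\in X^*$ and $h^*\triangleq\nabla f(x^*)$. Let $\omega$ be the least of $\rho$ and the positive numbers among $\rho-|h_i^*|$. If
\[
k>\frac{8}{\lambda\omega^2}\max\{E_1,256R^2/\lambda\},
\]
then $x_i^{k+1}=0$ whenever $|h_i^*|<\rho$, and $h^*_ix_i^{k+1}\le0$ for all $i$.
\end{corollary}
\begin{proof}
In normalized units, $D(x^{k+1},x^*)\le F_{k+1}$. So (\ref{eq:coco}) and (\ref{eq:E}) give
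\[
\|\zeta_{k+1}+h^*\|\le\sqrt{2(E_k-E_{k+1})}+\sqrt{2E_{k+1}}\le2\sqrt{E_k}.
\]
In the original units, $\rho\|\cdot\|_1$ thus has a subgradient at $x^{k+1}$ within distance $2\sqrt{E_k/\lambda}<\omega$ of $-h^*$. If $x_i^{k+1}\ne0$, its $i$th entry is $\rho\operatorname{sgn}(x_i^{k+1})$. This forces $h_i^*=-\rho\operatorname{sgn}(x_i^{k+1})$.
\end{proof}

\begin{theorem}\label{thm:mono}
Suppose that Assumption 1 holds, $\{\alpha_k\}$ is non-decreasing and $\sum_k(1-\alpha_k)=\infty$. Then $F(x^k)\to F^*$.
\end{theorem}
\begin{proof}
Let $\gamma_k\triangleq1-\alpha_k$ and $S_m\triangleq\sum_{k\le m}\|\Delta_k\|^2$. By (\ref{eq:Q}), $\sum_k\gamma_k\|\Delta_k\|^2<\infty$. Since $\gamma_k$ is non-increasing and not summable, Abel summation shows that $\liminf S_m/m=0$.

Fix $x$ with $F(x)<\infty$. Put $\varphi_k\triangleq\frac12\|x^k-x\|^2$ and $\psi_k\triangleq\ip{\Delta_k}{x^{k-1}-x}$. By (\ref{eq:basic}), (\ref{eq:kin}) and $G_k=\Delta_k-\Delta_{k+1}-\gamma_k\Delta_k$,
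\begin{align*}
E_{k+1}-F(x)&\le\ip{G_k}{x^k-x}+\tfrac12\|\Delta_k\|^2\\
&\le\psi_k-\psi_{k+1}+\gamma_k\varphi_{k-1}-\gamma_{k+1}\varphi_k+\tfrac32\|\Delta_k\|^2 .
\end{align*}
Since $|\psi_{m+1}|=O(1+\sqrt{mS_m})$, summing gives $m(E_{m+1}-F(x))\le O(1+\sqrt{mS_m}+S_m)$. Hence $\lim E_k\le F(x)$, and $x$ is arbitrary.
\end{proof}

\section{Convergence Analysis of I-FBS in Dimension at Most Three}\label{sec:low}
Let $\HH=\R^n$. Let $W$ be the span of the recession cone $\mathcal C$, let $Y\triangleq W^\perp$, and let $P$ be the orthogonal projector onto $Y$.

\begin{theorem}\label{thm:low}
Suppose that Assumption 1 holds and that either
\begin{enumerate}[(a)]
\item $P$ maps every sublevel set of $F$ to a bounded set, or
\item $\dim Y\le2$.
\end{enumerate}
Then $F(x^k)\to F^*$.
\end{theorem}

If $n\le3$, then (a) holds when $W=\{0\}$ and (b) holds otherwise. This gives Theorem \ref{thm:main}(i).

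\begin{corollary}\label{cor:models}
Suppose that Assumption 1 holds and $F(x)=\sum_{i=1}^r\phi_i(A_ix)$ on $\R^n$ for some matrices $A_i$. Assume each $\phi_i$ is closed, proper, convex and bounded below, and is either coercive or a function of one real variable. Then $F(x^k)\to F^*$.
\end{corollary}
\begin{proof}
A sublevel set of $F$ lies in a polyhedron $\{x:A_ix\in\Pi_i\ \forall i\}$, where $\Pi_i$ is a bounded box or a sublevel interval of $\phi_i$. The recession cone of this polyhedron lies in $\mathcal C$. A polyhedron is the sum of a polytope and its recession cone, so (a) holds.
\end{proof}

The rest of this section proves Theorem \ref{thm:low}.

\subsection{A Clock and a Family of Norms}
By Theorem \ref{thm:bdd} we may assume that $\{x^k\}$ is unbounded, so $W\neq\{0\}$. In case (b) we may assume $\dim Y=2$, by appending variables which $g$ constrains to be $0$. Replacing $F(x)$ by $F(ax)/a^2$ and $x^k$ by $x^k/a$, we may assume $E_1\le\frac12$. Then $F_k\le\frac12$, $\|\Delta_k\|\le1$ and $\|G_k\|\le2$. Put
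\[
q_k\triangleq Px^k,\qquad v_k\triangleq P\Delta_k,\qquad p_k\triangleq PG_k,\qquad e_k\triangleq F_k+\tfrac12\|v_k\|^2 .
\]

With arbitrary momentum the iterates may stall for long periods, so we measure time by progress along $W$. By (\ref{eq:basic}), $\ip{G_k}{d}\le0$ for all $d\in\mathcal C$. Fix $d$ such that $d+w\in\mathcal C$ for all $w\in W$ with $\|w\|\le1$. Then $c_k\triangleq-\ip{G_k}{d}\ge\|G_k-p_k\|$. Define
\[
w_1\triangleq1,\qquad w_{k+1}\triangleq\alpha_kw_k+c_k .
\]
By induction $\|\Delta_k-v_k\|\le w_k$. The difference $w_k-\ip{\Delta_k}{d}$ is a fixed multiple of $\alpha_1\cdots\alpha_{k-1}$. Hence $w_k$ is bounded and, by (\ref{eq:Q}), $\sum_k(1-\alpha_k^2)w_k^2<\infty$. Since $c_kw_{k+1}\le w_{k+1}^2-\alpha_k^2w_k^2$, also $\sum_kc_kw_{k+1}<\infty$. Next, $e_k=E_k-\frac12\|\Delta_k-v_k\|^2$, and $\|\Delta_k-v_k\|^2$ changes by at most $(1-\alpha_k^2)w_k^2+2c_kw_{k+1}$ in one step. Thus $\sum_k|e_{k+1}-e_k|<\infty$.

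It suffices to show that $e\triangleq\lim e_k$ is $0$. \emph{From now on we assume $e>0$ and seek a contradiction.} Choose the origin so that $F(0)\le e/4$. For $\eta\ge e/4$ let
\[
K(t,\eta)\triangleq\{x:F(x)\le\eta,\ \|x-Px\|\le t\},\qquad h(\ell,t,\eta)\triangleq\max_{x\in K(t,\eta)}\ip\ell x .
\]
These sets are convex and contain $0$. Because $\mathcal C\subset W$, they are compact and $\max\{\|Px\|:x\in K(t,1)\}=o(t)$ as $t\to\infty$.

The clock is $z_k\triangleq\|x^1\|+w_1+\dots+w_k$. We have $x^k\in K(z_k,1)$, so $z_k\to\infty$. For large $j$ define $k_j\triangleq\max\{k:z_k\le2^j\}$, the window $I_j\triangleq\{k:k_{j-1}\le k<k_j\}$, and the summable sequence
\[
\epsilon_j\triangleq\sum_{k\in I_j}\big(Q_k+c_kw_{k+1}+(1-\alpha_k^2)w_k^2+|e_{k+1}-e_k|\big).
\]
Below, $C$ denotes positive constants which do not depend on $i,j,k$ or on the integer $M$. Statements involving $j$ are asserted for all sufficiently large $j$.

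Let $\eta_1\triangleq e-\frac12(e/20)^2$ and $\eta_2\triangleq e-\frac12(e/40)^2$. We measure the width of the sublevel sets in direction $\ell\in Y$ by the norm
\[
N_j(\ell)\triangleq\|\ell\|+\int_{\eta_1}^{\eta_2}\big(h(\ell,2^j,\eta)+h(-\ell,2^j,\eta)\big)\,d\eta .
\]
By convexity $K(2t,\eta)\subset2K(t,\eta)$ and $\frac e4K(t,1)\subset K(t,\eta_1)$. Hence
\begin{equation}\label{eq:norms}
N_j\le N_{j+1}\le2N_j,\qquad N_j(\ell)-\|\ell\|\le\max_{x\in K(2^j,1)}|\ip\ell x|\le CN_j(\ell).
\end{equation}
In particular $R_j\triangleq\max_{\|\ell\|\le1}N_j(\ell)=o(2^j)$. For $k\le k_j$ we have $|\ip\ell{q_k}|\le CN_j(\ell)$ and $\|q_k\|\le CR_j$. Finally, for $k\in I_j$, $i\ge j$ and $x\in K(2^i,1)$, (\ref{eq:basic}) gives
\begin{equation}\label{eq:star}
\ip{p_k}{x-q_k}\le F(x)-F_{k+1}+2^{i+1}c_k+2\|G_k\|.
\end{equation}

\subsection{Averages over a Window}
Fix $j$ and write $t=2^j$, $m=k_{j-1}$, $m'=k_j$. Sums without limits run over $k\in I_j$. We cancel the friction with a truncated form of the weights of \cite{AC}:
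\[
\Gamma_{m'}\triangleq0,\qquad\Gamma_k\triangleq1+\alpha_{k+1}\Gamma_{k+1}\quad(k\in I_j),\qquad \tau\triangleq\Big(2\sum\Gamma_k\Big)^{1/2}.
\]
Since $\Gamma_{k+1}\ge\Gamma_k-1$, we have $1\le\Gamma_k\le\tau$ on $I_j$. For any sequence $u_k$ of numbers or vectors,
\begin{equation}\label{eq:parts}
\sum\Gamma_k(u_{k+1}-\alpha_ku_k)=\sum u_{k+1}-\alpha_m\Gamma_mu_m .
\end{equation}
Define the weighted average $\Av_j[u_k]\triangleq2\tau^{-2}\sum\Gamma_ku_k$ and the matrix $T_j\triangleq\Av_j[v_{k+1}v_{k+1}^T]$. Statement (iii) below is a discrete virial identity.

\begin{lemma}\label{lem:av}
The following hold.
\begin{enumerate}[(i)]
\item $\tau\ge t/C$, $\ \Av_jc_k\le C\epsilon_j/t$, and $\Av_j\|G_k\|\le C\sqrt{\epsilon_j/t}$.
\item $\|\Av_jp_k\|\le C/t$ and $\|\Av_jv_{k+1}\|\le CR_j^{1/2}t^{-1/3}$.
\item $\tr T_j=\Av_j\ip{p_k}{q_k}+o(1)$, and $\|T_j\ell-\Av_j[\ip\ell{q_k}p_k]\|\le Ct^{-2/3}N_j(\ell)$ for $\ell\in Y$.
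\end{enumerate}
\end{lemma}
\begin{proof}
\subsubsection*{Proof of statement (i)}
Let $\mathcal K$ be the symmetric matrix on $I_j$ with $\mathcal K_{ki}=\alpha_{k+1}\cdots\alpha_i$ for $k\le i$. It is the Gram matrix of unit vectors $\phi_{k+1}=\alpha_{k+1}\phi_k+(1-\alpha_{k+1}^2)^{1/2}\phi'_{k+1}$, where $\phi_m$ and the $\phi'_k$ are orthonormal. We have $\mathbf 1^T\mathcal K\mathbf 1\le\tau^2$ and $c^T\mathcal Kc\le2\sum c_kw_{k+1}$. By Cauchy-Schwarz, $\Sigma\triangleq\sum\Gamma_kc_k\le\mathbf 1^T\mathcal Kc\le\tau\sqrt{2\epsilon_j}$. Applying (\ref{eq:parts}) to $w_k$ gives
\[
t/4\le z_{m'}-z_m\le\Sigma+\tau w_m,
\]
so $\tau\ge t/C$.

If $\prod_{k\in I_j}\alpha_k\ge\frac12$, then $w_m\le2w_{k+1}$ on $I_j$. Otherwise $\epsilon_j\ge w_m^2(1-\prod_{k\in I_j}\alpha_k^2)\ge\frac34w_m^2$. In both cases $w_m\Sigma\le2\tau\epsilon_j$. Hence $t\Sigma\le16\tau^2\epsilon_j$, which is the second bound. The third follows from $\Av_j\|G_k\|^2\le2\epsilon_j/\tau$.

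\subsubsection*{A bound on the path length}
Let $b_k\triangleq\|\Delta_{k+1}\|$. For $k,k+1\in I_j$ and $\alpha=\alpha_{k+1}$ we have $\alpha b_k\le b_{k+1}+\|G_{k+1}\|$ and $\Gamma_k-\frac12\ge\max\{\alpha(\Gamma_{k+1}+\frac12),\frac12\}$. Thus
\[
\frac{b_k^2}{\Gamma_k}+\frac{b_k^2}{2\Gamma_k^2}\le\frac{b_k^2}{\Gamma_k-\frac12}\le\frac{(\alpha b_k)^2}{\Gamma_{k+1}+\frac12}+2(1-\alpha^3)b_k^2\le\frac{b_{k+1}^2}{\Gamma_{k+1}}+3Q_{k+1},
\]
where the last step uses Cauchy-Schwarz. Summing gives $\sum b_k^2/\Gamma_k^2\le C$. Since $b_k\le1$, H\"older's inequality gives
\begin{equation}\label{eq:length}
\sum\|\Delta_{k+1}\|\le\sum(b_k^2/\Gamma_k^2)^{1/3}\,\Gamma_k^{2/3}\le C\tau^{4/3}.
\end{equation}

\subsubsection*{Proof of statements (ii) and (iii)}
Applying (\ref{eq:parts}) to $v_k$ gives $\|\sum\Gamma_kp_k\|\le CR_j+\tau\le C\tau$. This is the first bound in (ii).

For $\Lambda>0$ the sequence $[\Gamma_k-\Lambda]_+$ ends at $0$. It decreases at no more than $\tau^2/\Lambda$ steps, by at most $1$ each time. Its initial value plus its total variation is therefore at most $2\tau^2/\Lambda$. Split $\Gamma_k=\min(\Gamma_k,\Lambda)+[\Gamma_k-\Lambda]_+$, and use (\ref{eq:length}) on the first part and summation by parts on the second:
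\[
\Big\|\sum\Gamma_kv_{k+1}\Big\|\le C\Lambda\tau^{4/3}+CR_j\tau^2/\Lambda .
\]
Optimizing over $\Lambda$ completes (ii).

For (iii), apply (\ref{eq:parts}) to $u_k=\ip\ell{q_k}v_k$. The summand on the left is $\Gamma_k(\ip\ell{v_{k+1}}v_{k+1}-\ip\ell{q_k}p_k)$, and by (\ref{eq:length}) the right side has norm at most $CN_j(\ell)\tau^{4/3}$. For the trace take $u_k=\ip{q_k}{v_k}$. Then $2u_{k+1}=\|q_{k+1}\|^2-\|q_k\|^2+\|v_{k+1}\|^2$, so the right side is $O(R_j^2+\tau^{4/3}+\tau R_j)=o(\tau^2)$.
\end{proof}

Averaging (\ref{eq:star}) with $x=0$ and $i=j$ gives $\Av_j\ip{p_k}{q_k}\ge\frac34e-\frac12\tr T_j-o(1)$. By Lemma \ref{lem:av}(iii) and $\tr T_j\le1$,
\begin{equation}\label{eq:active}
\tr T_j\ge e/3,\qquad e/3\le\Av_j\ip{p_k}{q_k}\le2 .
\end{equation}
On the other hand $\Av_j\ip{p_k}{q_k}\le CR_j\sqrt{\epsilon_j/t}$ by Lemma \ref{lem:av}(i). Therefore
\begin{equation}\label{eq:wide}
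X_j\triangleq2^{-j/2}R_j\to\infty .
\end{equation}
In case (a) $R_j$ is bounded, and this is the desired contradiction. From now on $\dim Y=2$. We will show that $X_j$ is bounded.

\subsection{A First Bound on the Growth of the Sublevel Sets}
Let $B_j$ be the unit ball of $N_j^*$ and $\Phi_j\triangleq2^{-j}|B_j|$.

\begin{lemma}\label{lem:crude}
For $i\ge j$,
\begin{equation}\label{eq:force}
\Av_jN_i(p_k)\le C\big(1+2^{i-j}(\epsilon_j+2^{-j}R_j)\big).
\end{equation}
Furthermore $R_j\le2^{3j/5}$, and if $\{\Phi_j\}$ is bounded then so is $\{X_j\}$.
\end{lemma}
\begin{proof}
For $x\in K(2^i,1)$, (\ref{eq:star}) bounds $\ip{p_k}x$ by $\ip{p_k}{q_k}+1+2^{i+1}c_k+2\|G_k\|$. This bound is non-negative, as the case $x=0$ shows. Hence
\[
\Av_j|\ip{p_k}x|=2\Av_j[\ip{p_k}x]_+-\ip{\Av_jp_k}x\le C\big(1+2^{i-j}\epsilon_j+2^{-j}R_i\big).
\]
Choose $x,x'\in K(2^i,1)$ whose projections span a parallelogram of maximal area. If that area is $0$, let $x$ maximize $\|Px\|$. By Cramer's rule and (\ref{eq:norms}), $N_i(p)\le\|p\|+|\ip px|+|\ip p{x'}|$. Since $R_i\le2^{i-j}R_j$, (\ref{eq:force}) follows.

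Fix an integer $M\ge1$. For large $j$, $\Av_jN_{j+M}(p_k)\le C$ by (\ref{eq:force}), while $\Av_jN_j(p_k)\ge1/C$ by (\ref{eq:active}). So some $p_k\neq0$ satisfies $N_{j+M}(p_k)\le CN_j(p_k)$, and Lemma \ref{lem:area} gives $\Phi_{j+M}\le C\Phi_j$. As $C$ does not depend on $M$, we get $\Phi_j=O(2^{j/20})$.

Let $a,a'$ be an orthonormal basis of $Y$ such that $\sigma\triangleq N_j(a')$ is the minimum of $N_j$ over unit vectors. Then $|B_j|\ge2\sigma R_j$. If $\sigma>2^{j/2}$, it follows that $X_{j+M}\le2^{M/2}X_j\le2^{M/2}\Phi_j$.

If $\sigma\le2^{j/2}$, then $\sigma\Av_j\|p_k\|=o(1)$, and (\ref{eq:active}) gives $\Av_j|\ip a{p_k}|\ge1/(CR_j)$. Averaging
\[
|\ip a{p_k}|\,N_{j+M}(a)\le N_{j+M}(p_k)+2^M\sigma\|p_k\|
\]
yields $N_{j+M}(a)\le CR_j$. Hence $R_{j+M}\le CR_j+2^M\sigma$, that is, $X_{j+M}\le C2^{-M/2}X_j+2^{M/2}$.

For one sufficiently large $M$ we therefore have $X_{j+M}\le\frac12X_j+2^{M/2}(1+\Phi_j)$ in both cases. The remaining claims follow.
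\end{proof}

\subsection{A Sharp Bound on the Growth of the Sublevel Sets}
Lemma \ref{lem:crude} loses a constant factor in $\Phi_j$ every $M$ windows. In the critical dimension we must replace these losses by summable ones. Let $\delta_j\triangleq\epsilon_j+2^{-j/15}$. This sequence is summable, and $t^{-2/3}R_j\le\delta_j$.

Let $\ell_j$ be a unit eigenvector of $T_j$ for its largest eigenvalue $\kappa$. It is the main direction of oscillation, and $\kappa\ge e/6$ by (\ref{eq:active}). By Lemma \ref{lem:av}(iii), every seminorm $S$ on $Y$ satisfies
\begin{equation}\label{eq:semi}
S(\ell_j)\le CN_j(\ell_j)\Big(\Av_jS(p_k)+t^{-2/3}\max_{\|a\|=1}S(a)\Big).
\end{equation}
Taking $S=N_i$ and using (\ref{eq:force}) gives
\begin{equation}\label{eq:frozen}
N_i(\ell_j)\le C(1+2^{i-j}\delta_j)N_j(\ell_j),\qquad i\ge j .
\end{equation}
The next lemma is modeled on the adiabatic invariant of a ball bouncing between slowly moving walls \cite{Arn}. If the forces nearly lie on one line, then the width in that direction hardly grows.

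\begin{lemma}\label{lem:adia}
There is $\theta_0>0$ with the following property. Let $\ell\ne0$, $S(p)\triangleq\min_{\beta\in\R}N_j(p-\beta\ell)$ and $\theta\triangleq\Av_jS(p_k)+\delta_j$. If $\theta\le\theta_0$, then
\[
S(\ell_j)\le C\theta N_j(\ell_j)\qquad\text{and}\qquad N_{j+1}(\ell)\le(1+C\theta)N_j(\ell).
\]
Neither $C$ nor the required size of $j$ depends on $\ell$.
\end{lemma}
\begin{proof}
The first claim is (\ref{eq:semi}). Put $N\triangleq N_j(\ell_j)$ and rescale $\ell$ so that $N_j(\ell_j-\ell)\le C\theta N$. Since $N_{j+1}\le2N_j$, it suffices to prove the second claim for $\ell_j$.

\subsubsection*{Reduction to one coordinate}
Since $\Av_jN_j(p_k)\le C$, we can write $p_k=\beta_k\ell_j+r_k$ with $\Av_j|\beta_k|\le C/N$ and $\Av_jN_j(r_k)\le C\theta$. For $N_j(a)\le1$, the symmetry of $T_j$ and Lemma \ref{lem:av}(iii) give
\[
\kappa\ip a{\ell_j}=\ip{T_ja}{\ell_j}\le C\Av_j|\ip{p_k}{\ell_j}|+Ct^{-2/3}\le C/N+C\theta N_j^*(\ell_j).
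\]
So $N_j^*(\ell_j)\le C/N$ if $\theta_0$ is small. In other words, orthogonal projection onto $\R\ell_j$ has $N_j$-operator norm at most $C$. We may therefore take $\beta_k=\ip{p_k}{\ell_j}$ and $r_k\perp\ell_j$, and still have $\Av_jN_j(r_k)\le C\theta$. Let $\ell'\in Y$ be a unit vector orthogonal to $\ell_j$. Then $N_j(r_k)=|\ip{\ell'}{p_k}|N_j(\ell')$, and Lemma \ref{lem:av}(iii) gives
\[
\Av_j\ip{\ell'}{v_{k+1}}^2\le C\Av_jN_j(r_k)+Ct^{-2/3}R_j\le C\theta .
\]
Consequently $\Av_j\chi_k\le C\theta$, where
\[
\chi_k\triangleq N_j(r_k)+\ip{\ell'}{v_{k+1}}^2+\epsilon_j+tc_k+\|G_k\| .
\]

\subsubsection*{Counting crossings}
Let $u_k\triangleq-\ip{\ell_j}{v_k}$, so that $u_{k+1}=\alpha_ku_k+\beta_k$. Let $\bar e\triangleq\max_{m\le k\le m'}e_k$. For $\eta\in[\eta_1,\eta_2]$ put $a=a(\eta)\triangleq\sqrt{2(\bar e-\eta)}$, which lies in $[e/50,e/15]$. Call $k\in I_j$ an \emph{$\eta$-crossing} if $u_k\le a<u_{k+1}$, and let $J_k(\eta)$ be the indicator of this event. We claim that
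\begin{equation}\label{eq:cross}
\Av_jJ_k(\eta)\ge1/(CN).
\end{equation}

Indeed $\Av_j|u_{k+1}|\ge\kappa\ge e/6$, and $\Av_ju_{k+1}=o(1)$ by Lemma \ref{lem:av}(ii). So $\Av_j[u_{k+1}]_+\ge e/13$, and the indices with $u_{k+1}>a$ contribute at least $e/13-e/15$ to this average. Split these indices into maximal runs of consecutive integers. On each run the sum of $u_{k+1}$ telescopes and is at most $CN$. The first index $k'$ of a run is an $\eta$-crossing unless $k'=m$. For $k$ in the run, $\sum_{i=k'+1}^k(1-\alpha_i)\le\epsilon_j/a^2\le\frac12$, so $\Gamma_{k'}\ge\alpha_{k'+1}\cdots\alpha_k\Gamma_k\ge\Gamma_k/2$. Hence
\[
e/13-e/15\le CN\big(\Av_jJ_k(\eta)+1/\tau\big).
\]
Since $N/\tau\to0$, (\ref{eq:cross}) follows.

\subsubsection*{Each crossing limits the growth}
Let $\psi(\eta)\triangleq h(\ell_j,2t,\eta)-h(\ell_j,t,\eta)\ge0$. If $k$ is an $\eta$-crossing, then $a<u_{k+1}\le a+\beta_k$. In particular $\beta_k>0$. From $F_{k+1}=e_{k+1}-\frac12u_{k+1}^2-\frac12\ip{\ell'}{v_{k+1}}^2$ we get
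\[
0\le\eta-F_{k+1}\le\epsilon_j+\beta_k+\tfrac12\ip{\ell'}{v_{k+1}}^2 .
\]
Thus $x^{k+1}\in K(t,\eta)$, and $\ip{\ell_j}{q_k}\le h(\ell_j,t,\eta)+1$. Now apply (\ref{eq:star}) to a maximizer $x$ of $\ip{\ell_j}\cdot$ over $K(2t,\eta)$. Since $|\ip{r_k}{x-q_k}|\le CN_j(r_k)$ and $\beta_k\le\|G_k\|$, we obtain $\beta_k\psi(\eta)\le C\chi_k$.

For fixed $k$, the set of $\eta$ with $J_k(\eta)=1$ has measure at most $[\beta_k]_+$, because $|d\eta/da|\le1$. Hence $\int_{\eta_1}^{\eta_2}\psi J_k\,d\eta\le C\chi_k$. Averaging and using (\ref{eq:cross}) gives $\int_{\eta_1}^{\eta_2}\psi\,d\eta\le C\theta N$. The same argument applies to $-\ell_j$. Adding the two bounds gives $N_{j+1}(\ell_j)-N\le C\theta N$.
\end{proof}

For $i\ge j$ let $\mu(j,i)\triangleq2^{j-i}\max_{\ell\ne0}N_i(\ell)/N_j(\ell)$. This compares the fastest growth of a width with linear growth. We have $\mu(j,j)=1$, $\frac12\mu(j,i)\le\mu(j,i+1)\le\mu(j,i)$, and $\mu(j,i)\to0$ as $i\to\infty$ because $R_i=o(2^i)$.

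\begin{lemma}\label{lem:stage}
There is $C_1\ge1$ such that, for every $\mu_0>0$ and all sufficiently large $j$ (depending on $\mu_0$),
\[
i\ge j\ \text{ and }\ \mu(j,i)\ge\mu_0\quad\Longrightarrow\quad\Phi_i\le2C_1\mu(j,i)\Phi_j .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:area} it suffices to find a non-zero vector on which $N_i\le C_1N_j$. Choose $b\in B_i$ with $N_j^*(b)=2^{i-j}\mu(j,i)$, and a non-zero $\ell\in Y$ orthogonal to $b$. For $j\le l\le i$ we have $N_l^*(b)\ge2^{i-l}\mu_0$ and $|\ip{p_k}b|\le N_i(p_k)$. Let $\theta_l$ be the quantity $\theta$ of Lemma \ref{lem:adia} for this $\ell$ on window $l$. By (\ref{eq:dist}) and (\ref{eq:force}),
\[
\theta_l\le C\mu_0^{-1}(2^{l-i}+\delta_l).
\]
Choosing first $M$ and then $j$ large, we make $\sum_{l=j}^{i-M}\theta_l$ as small as we wish, uniformly in $i$. We also arrange that $2^M\delta_l\le1$ for all $l\ge j$.

If $i\le j+M$, then $\ell_j$ is a suitable vector by (\ref{eq:frozen}). Otherwise let $l=i-M$. Applying Lemma \ref{lem:adia} on the windows $j,\dots,l$ gives $N_l(\ell)\le2N_j(\ell)$ and, after rescaling $\ell$, $N_l(\ell_l-\ell)\le\frac18N_l(\ell_l)$. Hence $N_j(\ell_l)\ge(\frac7{16}-\frac18)N_l(\ell_l)\ge\frac14N_l(\ell_l)$. By (\ref{eq:frozen}), $N_i(\ell_l)\le CN_l(\ell_l)\le4CN_j(\ell_l)$, and this constant does not depend on $\mu_0$.
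\end{proof}

We can now finish the proof of Theorem \ref{thm:low}. Take $\mu_0=1/(4C_1)$ and $j$ large. Let $j'>j$ be the first index with $\mu(j,j')\le2\mu_0$. Then $\mu(j,i)\ge\mu_0$ for $j\le i\le j'$. By Lemma \ref{lem:stage}, $\Phi_i\le2C_1\Phi_j$ for these $i$, and $\Phi_{j'}\le\Phi_j$. Repeating the argument from $j'$ shows that $\{\Phi_i\}$ is bounded. By Lemma \ref{lem:crude} so is $\{X_i\}$, which contradicts (\ref{eq:wide}).

\section{Failure of I-FBS in Higher Dimensions}\label{sec:four}

\subsection{Dimension Four}
\begin{theorem}\label{thm:four}
Let $\alpha_k\in[0,1]$ and $\sum_k(1-\alpha_k)<\infty$. There are a Lipschitz convex function $g:\R^4\to\R$ with $\min g=0$ and a point $x^0=x^1$ such that I-FBS with $f=0$ and $\lambda=1$ satisfies $\limsup F(x^k)\ge\frac13$. The same holds when $F$ is the smooth function $\hat g$ and there is no nonsmooth term.
\end{theorem}

Adding variables on which $F$ does not depend gives Theorem \ref{thm:main}(ii).

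\begin{proof}
With $f=0$ the algorithm reads $G_k\in\partial g(x^{k+1})$. We build $g$ in stages as a supremum of affine functions, or ``walls''. Enlarging $g$ without changing its values at the iterates does not change the iterates.

Write $z$ for the fourth coordinate and $\xi_j$ for coordinate $j$ modulo $3$. The iterates travel along the $z$-axis. In stage $j$ they bounce in direction $\xi_j$ between almost parallel walls, while the older walls in the other two directions recede. A mirror then turns the oscillation into direction $\xi_{j+1}$. The notation of Section \ref{sec:low} is no longer in force, and the constants in $O(\cdot)$ are absolute.

\subsubsection*{Parameters and starting point}
Let $t_j\triangleq2^{j^2}$, $Z_j\triangleq t_j^{14}$ and $u_j\triangleq2^{25-2j}t_j^{-5}$. Then
\begin{equation}\label{eq:par}
u_{j-2}Z_j=t_{j+1}^9,\qquad u_jZ_j=2^{25-2j}t_j^9,\qquad u_{j-2}Z_{j-1}=2^{23-10j}t_j^9 .
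\end{equation}
Fix a small absolute constant $\epsilon>0$. Then fix $K_0\ge2$ with $\sum_{k\ge K_0}(1-\alpha_k)\le\epsilon$, and then a large $j_0$. In the coordinates $(\xi_{j_0},\xi_{j_0+1},\xi_{j_0+2},z)$ let
\[
\bar x\triangleq(0,0,0,Z_{j_0-1}),\qquad\bar v\triangleq(1,2u_{j_0-2},2u_{j_0-1},2).
\]
Put $b_1=0$ and $b_{k+1}=\alpha_kb_k+1$. Define $x^0,\dots,x^{K_0}$ by $x^{K_0}=\bar x$ and $\Delta_k=(b_k/b_{K_0})\bar v$. Then $x^0=x^1$, and $G_k=-\bar v/b_{K_0}$ for $k<K_0$. The wall which produces these first steps is added at the end. For $k\ge K_0$ let $v_k\triangleq\Delta_k/(\alpha_{K_0}\cdots\alpha_{k-1})$, so that $v_k-v_{k+1}=G_k/(\alpha_{K_0}\cdots\alpha_k)$.

\subsubsection*{Near conservation of energy}
Let $g$ be the maximum of $0$ and finitely many affine functions which are non-increasing in $z$. Say that $g$ \emph{generates} $x^0,\dots,x^K$ if $g(x^k)=0$ for $k\le K_0$ and $G_k\in\partial g(x^{k+1})$ for $K_0\le k<K$. For $K_0\le k\le K$, the sequence $z(v_k)$ is then non-decreasing, and (\ref{eq:E}) gives
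\begin{equation}\label{eq:rough}
z(\Delta_k)\ge1,\qquad g(x^k)+\tfrac12\|\Delta_k\|^2\le\tfrac12\|\bar v\|^2\le\tfrac52+\epsilon\le3 .
\end{equation}
Call $\sum_{K_0\le k<K}(\|G_k\|^2+|z(G_k)|)$ the \emph{cost}. If the cost is at most $\epsilon$, then
\begin{equation}\label{eq:cons}
z(v_k)=2+O(\epsilon),\qquad2g(x^k)+\sum_{i=1}^3\xi_i(v_k)^2=1+O(\sqrt\epsilon).
\end{equation}
The first claim is clear. For the second, $g(x^{k+1})-g(x^k)\ge\ip{G_{k-1}}{\Delta_{k+1}}$ and (\ref{eq:kin}) give, for $k>K_0$,
\[
g(x^{k+1})+\tfrac12\|\Delta_k\|^2\ge g(x^k)+\tfrac12\|\Delta_{k-1}\|^2-Q_{k-1}-Q_k .
\]
Since $\sum_{K_0\le k<K}Q_k=O(\epsilon)$ and $\|\Delta_k-\Delta_{k-1}\|=O(\sqrt\epsilon)$, the energy in (\ref{eq:rough}) is at least $\frac52-O(\sqrt\epsilon)$.

\subsubsection*{The induction hypothesis}
For $j\ge j_0$ we construct $g_j$ generating $x^0,\dots,x^{k_j}$ at cost at most $\sum_{j_0\le i<j}2^{-i}$. With $z_j\triangleq z(x^{k_j})\le2Z_{j-1}$ and some $w_j\in[\frac12t_j^9,2t_j^9]$, the following will hold for $i=j+1$ and $i=j+2$.
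\begin{enumerate}[(H1)]
\item $\xi_i(x^{k_j})\ge0$ and $2u_{i-3}\le\xi_i(v_{k_j})\le u_{i-3}z(v_{k_j})$.
\item All of $x^0,\dots,x^{k_j}$ satisfy $z\ge0$, $|\xi_j|\le w_j+5u_j(z-z_j)$ and $|\xi_i|\le8^{-j}t_j^9$.
\item $g_j=0$ on the set $\Omega_j$ defined by
\[
z\ge z_j,\quad|\xi_j|\le w_j+t_j^{7/2}+5u_j(z-z_j),\quad|\xi_i|\le\xi_i(x^{k_j})+u_{i-3}(z-z_j).
\]
\end{enumerate}
For $j=j_0$ take $g_j=0$, $k_j=K_0$ and $w_j=t_j^9$. For the induction step, drop the index $j$ from $t,Z,u,w,\xi$ and write $\xi'\triangleq\xi_{j+1}$. We will repeatedly use $t^3\ll t^{7/2}\ll uw$ and $w\ll t^6/u\ll Z$, where $\ll$ means that the ratio tends to $0$ as $j\to\infty$.

\subsubsection*{Step 1: bouncing}
Let $\omega(z)\triangleq w+4u(Z-z_j)+3u(z-Z)$ and $\tilde g\triangleq\max\{0,W_1,W_2,W_3\}$, where
\[
W_1\triangleq\frac{|\xi|-w-5u(z-z_j)}{t^3},\quad W_2\triangleq\frac{|\xi|-w-4u(z-z_j)}{t^6},\quad W_3\triangleq\frac{|\xi|-\omega(z)}{t^3}.
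\]
The soft wall $W_2$ keeps the dissipation small. The stiff walls $W_1$ and $W_3$ act only near the two ends of the stage, where the turning points must be located precisely.

By (H2), $\tilde g$ vanishes at $x^0,\dots,x^{k_j}$. Continue the algorithm on $\tilde g$ while $z\le Z+t^6/u$. The energy does not increase, so $\tilde g\le3$. Therefore $|\xi|\le w+5u(z-z_j)+3t^3\le2w$. Together with (H1), this shows that the new iterates lie in $\Omega_j$. Hence $\max\{g_j,\tilde g\}$ generates the extended sequence.

Let $\beta_k\triangleq\xi(G_k)$. Then $|z(G_k)|\le5u|\beta_k|$ and $\beta_k\xi(x^{k+1})\ge w|\beta_k|$. Over any $T$ consecutive steps, summation by parts gives
\[
w\sum|\beta_k|\le\sum\xi(v_k-v_{k+1})\,\xi(x^{k+1})=O(w+T).
\]
Because $W_2\le3$, we have $W_1<0$ for $z>z_j+3t^6/u$ and $W_3<0$ for $z<Z-3t^6/u$. So $|\beta_k|\le t^{-6}$ except on two intervals of $O(t^6/u)$ steps, where $|\beta_k|\le t^{-3}$. The added cost is therefore
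\[
O\Big(\frac{uZ}w+\frac{Z}{t^6w}+\frac{t^3}{uw}\Big)=O(4^{-j}),
\]
and (\ref{eq:cons}) applies.

While $z\le Z$ we have $|\xi|\le2w$ for at least $Z/4$ steps, and $\xi(v_k)$ changes by $O(t^{-3})$ per step. So $\xi(v_k)=O(t^{-3})$ at one of these steps. There $\tilde g(x^k)\ge\frac13$, by (\ref{eq:cons}).

\subsubsection*{Step 2: placing the mirror}
Iterates with $z\ge Z+w$ have $W_1,W_2<0$, because $W_3\le3$. Call such an iterate \emph{free} if $|\xi|<\omega(z)$. At a free iterate $v_k=v_{k-1}$, and $|\xi(v_k)|=1+O(\sqrt\epsilon)$. So a run of free iterates lasts $O(w)$ steps. If it starts at one wall, it ends at the opposite one.

By (\ref{eq:cons}), two consecutive iterates cannot both satisfy $|\xi|=\omega(z)$. So in a run of non-free iterates, at least every second step has $|\beta_k|=t^{-3}$, always with the same sign. Such a run lasts $O(t^3)$ steps.

Hence there is a free run from wall to wall within $Z+w\le z\le Z+O(w)$. The hypotheses and $\tilde g$ are invariant under reversing the $\xi$-axis, so we may assume that $\xi$ increases along this run. Choose in it an iterate $x^{k_*}$, with coordinates $\xi_*,\xi'_*,z_*$, such that $t^{7/2}\le\omega(z_*)-\xi_*\le t^{7/2}+3$. Discard the later iterates.

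Let $u'\triangleq\xi'(v_{k_*})/z(v_{k_*})$. From $k_j$ to $k_*$ the slope $\xi'(v_k)/z(v_k)$ is non-increasing, and it lies in $[0.9u_{j-2},u_{j-2}]$ by (H1) and (\ref{eq:cons}). By (\ref{eq:par}), $0.8\,t_{j+1}^9\le\xi'_*\le1.1\,t_{j+1}^9$. For $\theta\in[\frac12,2]$ define the mirror $V_\theta\triangleq t^{-3}(\theta A+A')$, where
\[
A\triangleq\xi-\xi_*-2u(z-z_*),\qquad A'\triangleq\xi'-\xi_*'-u'(z-z_*).
\]

We check that $V_\theta\le0$ at $x^0,\dots,x^{k_*}$. On the last free run $A\le0$. All earlier iterates have $z_*-z\ge w$ and $\xi\le\omega(z)+3t^3$, so
\[
A\le2t^{7/2}-u(z_*-z)\le-\tfrac12u(z_*-z).
\]
From $k_j$ on, $A'\le0$ because the slope is at least $u'$. Before $k_j$ we have $A\le-uZ/4$. There, comparison with $x^{k_j}$ gives $A'\le2\cdot8^{-j}t^9+u_{j-2}z_j\ll uZ$, by (H2) and (\ref{eq:par}).

\subsubsection*{Step 3: reflection}
Continue the algorithm from $k_*$ on $\max\{0,V_\theta\}$. With $n\triangleq\nabla(\theta A+A')$ we have $v_k=v_{k_*}-\iota_kn$, where $\iota_k\ge0$ is non-decreasing. Since $\ip n{v_{k_*}}\ge0.4$, the first new iterate has $V_\theta>0$. At each iterate with $V_\theta>0$, $\ip n{v_k}$ drops by at least $t^{-3}$. So after a number of steps $T_0=O(t^3)$ independent of $\theta$, both $V_\theta$ and $\ip n{v_k}$ are negative. From then on $v_k$ is constant.

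Throughout, $A'\le0$, because $\ip{\nabla A'}{v_{k_*}}=0$ and $\ip{\nabla A'}n>0$. During the first $T_0$ steps $\xi=\xi_*+O(t^3)$ and $\xi'=\xi'_*+O(t^3)$. These iterates therefore lie in $\Omega_j$ and have $\tilde g=0$. The added cost is $O(t^{-3})$, so (\ref{eq:cons}) applies before and after the reflection. The final value $\iota$ of $\iota_k$ thus satisfies $(1-\iota\theta)^2+\iota^2=1+O(\sqrt\epsilon)$ and $\iota\|n\|^2\ge0.4$. Hence the outgoing velocity $v$ has
\[
\xi(v)=\frac{1-\theta^2}{1+\theta^2}+O(\sqrt\epsilon).
\]
It depends continuously on $\theta$, so we can choose $\theta$ with $\xi(v)=u\,z(v)$. Then $\xi'(v)=-1+O(\sqrt\epsilon)$.

Continue until the first index $k_{j+1}$ with $\xi'\le0$. Then $z_{j+1}-z_*$ is of order $t_{j+1}^9\ll Z$. After the reflection $\xi=\xi_*+O(t^3)+u(z-z_*)$ and $\xi'\ge-3$, so the iterates remain in $\Omega_j$ with $\tilde g=0$. Thus $g_{j+1}\triangleq\max\{g_j,\tilde g,V_\theta\}$ generates $x^0,\dots,x^{k_{j+1}}$, and the stage has added a cost of $O(4^{-j})\le2^{-j}$.

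\subsubsection*{Step 4: closing the induction}
Let $w_{j+1}\triangleq\xi'_*+1+5u_{j+1}(z_{j+1}-z_*)$. Hypothesis (H1) holds by the choice of $\theta$, and because $\xi_{j+2}(v_k)$ has not changed.

For (H2) we need $|\xi'|\le\xi_*'+1+5u_{j+1}(z-z_*)$. The right side exceeds $\frac12t_{j+1}^9$ for $z\ge0$, which settles the iterates up to $k_j$. From $k_j$ to $k_*$ the slope of $\xi'$ exceeds $5u_{j+1}$. After $k_*$ we have $-3\le\xi'\le\xi'_*+O(u't^3)\le\xi_*'+1$. The other two coordinates are at most $4t^9$ and $8^{-j}t^9+2u_{j-1}Z$ in absolute value. By (\ref{eq:par}), both bounds are less than $8^{-j-1}t_{j+1}^9$.

For (H3), note that $u'(z_{j+1}-z_*)\gg t_{j+1}^{7/2}$, $u'\gg u_{j+1}$ and $u(z_{j+1}-z_*)\gg t^3$. So on $\Omega_{j+1}$,
\[
|\xi'|\le\xi'_*+u'(z-z_*),\qquad|\xi|\le\xi_*+2u(z-z_*)\le\omega(z).
\]
The bound on $|\xi_{j+2}|$ is at least as tight as in $\Omega_j$, by (H1). Hence $\Omega_{j+1}\subset\Omega_j$, and on $\Omega_{j+1}$ we have $\tilde g=0$ and $V_\theta\le0$.

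\subsubsection*{Conclusion}
Let $r(x)\triangleq-\ip{\bar v}{x-\bar x}/b_{K_0}$ and $g\triangleq\max\{r,\sup_jg_j\}$. All walls have uniformly bounded gradients and are non-positive at $\bar x$. So $g$ is convex and Lipschitz, and $\min g=g(\bar x)=0$. We have $r(x^k)\ge0$ for $k\le K_0$. For $k\ge K_0$ we have $r(x^k)\le0$, since $\ip{\bar v}{v_k}>0$ by (\ref{eq:cons}). Each other wall is non-positive at the iterates which precede its introduction. Hence $G_k\in\partial g(x^{k+1})$ for all $k\ge1$, and by Step 1, $g(x^k)\ge\frac13$ in every stage.

A unit gradient step on $\hat g$ equals $\prox_g$, so the smooth problem has the same iterates. Finally $\hat g(x^k)\ge g(x^k)-\frac12\|G_{k-1}\|^2$ and $G_k\to0$.
\end{proof}

\subsection{Infinite Dimensions}
In Theorem \ref{thm:four} the iterates return to the solution set between their excursions. In infinite dimensions they need not approach it at all. Moreover the function and gradient restart tests of \cite{OC}, namely $F_{k+1}>F_k$ and $\ip{G_k}{\Delta_{k+1}}>0$, may never be triggered.

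\begin{proposition}
Let $\alpha_k\equiv1$, $f=0$ and $\lambda=1$. There are a Lipschitz convex $g$ on $L^2(0,\infty)$ with $\min g=0$ and a constant $c>0$ such that I-FBS with $x^0=x^1=0$ satisfies $F(x^{k+1})=c$ and $\ip{G_k}{\Delta_{k+1}}\le0$ for all $k\ge1$.
\end{proposition}
\begin{proof}
The unit vectors $\phi_k(s)\triangleq\sqrt{2k}\exp(-ks)$ satisfy $\ip{\phi_j}{\phi_k}=2\sqrt{jk}/(j+k)$. Let $m_2=1$ and $m_{k+1}=m_k\ip{\phi_k}{\phi_{k+1}}$. Since $\ip{\phi_k}{\phi_{k+1}}^2=1-(2k+1)^{-2}$, we have $\frac12\le m_k\le1$. Put $\Delta_k=m_k\phi_k$ for $k\ge2$. Then $G_1=-\phi_2$ and, for $k\ge2$,
\[
\ip{G_k}{\Delta_j}=m_km_j\frac{2\sqrt{jk}\,(k+1-j)}{(2k+1)(j+k)(j+k+1)} .
\]
Hence $\ip{G_k}{x^i-x^{k+1}}\le0$ for all $k\ge1$ and $i\ge2$, strictly unless $i\in\{k,k+1\}$.

Let $\bar x\triangleq\frac12(x^2+x^4)$. Each $\ip{G_k}{x^{k+1}-\bar x}$ is positive. For large $k$, the terms with $k/4\le j\le k/2$ bound it below by a positive constant. So $c\triangleq\inf_k\ip{G_k}{x^{k+1}-\bar x}>0$. The function
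\[
g(x)\triangleq\Big[c+\sup_k\ip{G_k}{x-x^{k+1}}\Big]_+
\]
satisfies $g(\bar x)=0$, $g(x^{k+1})=c$ and $G_k\in\partial g(x^{k+1})$.
\end{proof}

\section{Conclusions}
I-FBS minimizes every convex composite problem with every momentum sequence in $[0,1]$ exactly when the dimension is at most three. In higher dimensions a non-decreasing sequence is minimizing exactly when $\sum_k(1-\alpha_k)=\infty$. Problems with bounded sublevel sets, and the models of Corollary \ref{cor:models}, need no condition on the momentum.

Three questions are left open. The proof of Theorem \ref{thm:low} gives no rate. We have not classified the non-monotone sequences with $\sum_k(1-\alpha_k)=\infty$ in dimension four and above. We also do not know whether $\inf_kF(x^k)>F^*$ is possible in some finite dimension.

\end{document}
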